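# Quenched central limit theorems and perfect screening for Coulomb gases in a random background

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rouault, Bardenet and Maïda draw quadrature nodes from a Coulomb gas confined by a frozen Monte Carlo sample. They prove a quenched large deviation principle and ask for a central limit theorem. We prove one in dimension three, at every fixed temperature and with no assumption on phase transitions. Given the background, smooth linear statistics in the bulk have Gaussian fluctuations of order $n^{-5/6}$ around their mean, with the covariance associated with the Gaussian free field. If a small part of the background has independent random weights, the rest may be rough at the interparticle scale and may pin the particles strongly. The same method shows that the three-dimensional lattice Coulomb glass with random compensating charges screens perfectly at every positive temperature, on every diverging length scale. The main tool is a sharp lower bound on the variance, valid in all dimensions $d\ge3$, which needs neither smoothness nor randomness of the background.

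## 1 Introduction

A Monte Carlo quadrature replaces a target measure $\pi$ on $\mathbb R^d$ by the empirical measure $\mu_n$ of $n$ random nodes. Nodes drawn from a Coulomb gas are more evenly spread than independent ones, but tuning the gas to $\pi$ requires the Coulomb potential of $\pi$, which is usually unknown. Rouault, Bardenet and Maïda (2025) use instead the potential of a random approximation $\nu_n$ of $\pi$, the *background*. They show that the resulting *quenched* Gibbs measure keeps its fast large deviations. They leave open a central limit theorem (CLT) for $\mu_n(f)$, and point to the Coulomb kernel as the hard case.

The question is also physical. If $h$ is the charge whose potential is $f$, the variance of $\mu_n(f)$ measures how the gas responds when a little of $h$ is added to the background. A conductor compensates all of the added charge, and the normalized variance then equals the electrostatic energy of $h$. This is *perfect screening*, or the sum rule of Stillinger and Lovett (1968). A dielectric compensates only a fraction. When the background has about as many atoms as there are nodes and the temperature is low, the nodes bind to the atoms, and it is unclear which behavior prevails.

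We obtain three results.

1. For $d\ge3$, at any fixed temperature, the variance is asymptotically at least that of a conductor. The background only has to converge to $\pi$ and satisfy a second moment bound (Theorem 2.2).
2. For $d=3$, randomness in the background forces equality, and the fluctuations are Gaussian (Theorem 2.4).
3. Both statements hold for the lattice Coulomb glass with random compensating charges, on all diverging scales (Theorem 2.6).

Section 2 states the results and Section 3 discusses them. Section 4 deduces them from a general variance bound, which is proved in Section 5. The appendix contains an a priori estimate.

### Related work

**Fluctuations of Coulomb gases.** In dimension two, CLTs are due to Leblé and Serfaty (2018) and Bauerschmidt et al. (2019). In dimension three, Serfaty (2023) obtains one when the temperature grows fast enough with $n$, under a no-phase-transition assumption. Peilen and Serfaty (2025) treat some Riesz gases. These works build on the change of variables of Johansson (1998) and need a regular equilibrium density. In a microscopically rough background, a smooth displacement of the particles has a pinning cost of the same order as its electrostatic cost. We use long jumps of single particles instead.

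**Screening.** Debye screening is known in weakly coupled or dilute regimes (Brydges and Federbush, 1980; Imbrie, 1983; Göpfert and Mack, 1982). Otherwise the sum rule is usually derived from an assumed decay of correlations (Martin, 1988). Screening fails for the two-dimensional lattice Coulomb gas at low temperature (Fröhlich and Spencer, 1981). For the Coulomb glass of Efros and Shklovskii (1975), mean-field theory predicts a glass phase without exponential screening (Müller and Pankov, 2007), which simulations do not find (Goethe and Palassini, 2009). Our argument does not depend on whether such a phase exists. We know of no earlier proof of perfect screening, or of a CLT, at arbitrary temperature in a strongly disordered background.

**Borrowed ideas.** Absorbing an external field into the disorder is the statistical tilt symmetry of Schulz et al. (1988), and our use of it is in the spirit of Aizenman and Wehr (1990). Bounding the potential in $L^1$ by resampling one particle follows Cohen and Hernández (2025). The statistic built in Section 5 is akin to the acceptance ratio estimator of Bennett (1976).

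## 2 Definitions and main results

Let $d\ge3$ and $g(x,y)=|x-y|^{2-d}$, so that $-\Delta g(\cdot,0)=c_d\delta_0$. Write $U^\nu=\int g(\cdot,y)\,d\nu(y)$, $I(\nu,\nu')=\int U^\nu d\nu'$ and $I(\nu)=I(\nu,\nu)$. We identify measures with their densities.

**Assumption 1.** The target $\pi$ has compact support $S_\pi\subset B(0,R)$ and a bounded density $\pi'$, continuous in the interior of $S_\pi$.

The *bulk* $O$ is the set of interior points of $S_\pi$ where $\pi'>0$. For $f\in C_c^\infty(O)$ we set
$$h=-\Delta f/c_d,\qquad \sigma_f^2=I(h)=\frac1{c_d}\int|\nabla f|^2 ,$$
so that $f=U^h$ and $\int h=0$.

**Definition 2.1 (Quenched Gibbs measure).** Fix $\beta>0$ and let $\beta_n=\beta n^{1+2/d}$. An *environment* consists of a bounded, compactly supported function $\nu_n$ and a bounded measurable *pinning potential* $W_n$. Given the environment, $(y_1,\dots,y_n)$ has density proportional to
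$$\exp\Big(-\frac{\beta_n}{2n^2}\sum_{i\ne j}g(y_i,y_j)-\frac{\beta_n}n\sum_iV_n(y_i)\Big),\qquad V_n=-U^{\nu_n}+n^{-2/d}W_n+\Phi,$$
where $\Phi(x)=(|x|^2-R^2)_+$. We let $\mu_n=\frac1n\sum_i\delta_{y_i}$.

With this scaling, $\beta$ is the inverse temperature at the interparticle distance $n^{-1/d}$, and $W_n$ competes with the interaction between neighbors. For quadrature one takes $W_n=0$. We write $P$, $\langle\cdot\rangle$ and $\operatorname{Var}$ for the Gibbs measure, its expectation and its variance. The symbols $\mathbb P$ and $\mathbb E$, and the words "in probability", refer to the environment.

A *cell* $\square$ is a cube of the grid $n^{-1/d}\mathbb Z^d$.

**Assumption 2.** With probability tending to one, $\nu_n$ is a probability density supported in $B(0,R)$. It converges weakly to $\pi$ in probability, and
$$M_n:=\|W_n\|_\infty+\frac1n\sum_\square\sup_\square\nu_n^2$$
is bounded in probability.

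Deterministic environments are allowed. For a random example, let $\rho$ be a smooth, compactly supported probability density and $\rho_\varepsilon=\varepsilon^{-d}\rho(\cdot/\varepsilon)$. Take $n$ independent atoms of law $\pi$ and smooth them by $\rho_\varepsilon$, with $\varepsilon=\varepsilon_0n^{-1/d}$. Assumption 2 then holds for any $\varepsilon_0>0$, however small, because the number of atoms near a cell is binomial with bounded mean.

**Theorem 2.2 (No dielectric phase).** *Let $d\ge3$ and $\beta>0$. Under Assumptions 1 and 2, for every $f\in C_c^\infty(O)$,*
$$\big(\sigma_f^2-\beta_n\operatorname{Var}\mu_n(f)\big)_+\to0\quad\text{in probability}.$$

**Definition 2.3.** A sequence of statistics $X_n$ satisfies the *quenched CLT with variance $\sigma^2$* if, for every $t\in\mathbb R$,
$$\log\big\langle e^{t(X_n-\langle X_n\rangle)}\big\rangle\to\sigma^2t^2/2\quad\text{in probability}.$$

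The conditional law of $X_n-\langle X_n\rangle$ and all its moments then converge in probability to those of $\mathcal N(0,\sigma^2)$.

**Assumption 3.** The weights $\xi$ are i.i.d. and independent of the rest of the environment. Their density $p_\xi$ has compact support in $(0,\infty)$ and finite Fisher information, that is, $\sqrt{p_\xi}\in H^1(\mathbb R)$.

With one weight per cell, define the randomly weighted histogram
$$\nu_n^\xi=\frac nZ\sum_\square\xi_\square\,\pi(\square)\mathbf 1_\square,\qquad Z=\sum_\square\xi_\square\,\pi(\square).$$

**Theorem 2.4 (Quenched CLT).** *Let $d=3$ and $\beta>0$, and let Assumption 1 hold. Consider either of the following environments.*

*(a) (Rough background.) The pair $(\nu_n^0,W_n)$ satisfies Assumption 2, the weights satisfy Assumption 3, and*
$$\nu_n=(1-\lambda_n)\nu_n^0+\lambda_n\nu_n^\xi,\qquad n^{-1/12}\ll\lambda_n\le1 .$$

*(b) (Importance sampling.) The density $\pi'$ is smooth on $\mathbb R^3$, $W_n$ is deterministic and uniformly bounded, $x_1,\dots,x_n$ are i.i.d. uniform on a cube containing $B(0,R+1)$, and*
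$$\nu_n=\frac{\sum_j\pi'(x_j)\rho_\varepsilon(\cdot-x_j)}{\sum_j\pi'(x_j)},\qquad\varepsilon=n^{-\zeta},\quad0<\zeta<1/6 .$$

*Then for every $f\in C_c^\infty(O)$, the statistic $\sqrt{\beta_n}\,\mu_n(f)$ satisfies the quenched CLT with variance $\frac1{4\pi}\int|\nabla f|^2$. Moreover, $\sqrt n\,\langle|\mu_n(f)-\nu_n(f)|\rangle\to0$ in probability.*

By linearity, the convergence holds jointly for several test functions. Since $\mu_n(f)=\int h\,U^{\mu_n}$, the centered and rescaled potential of the gas, tested against such $h$, converges to a Gaussian free field. Its covariance does not depend on the disorder or on the pinning.

Rouault et al. (2025) also suggest restricting the nodes to the atoms of the background. On a grid, this gives a Coulomb glass.

**Definition 2.5 (Coulomb glass).** On the torus $(\mathbb Z/L\mathbb Z)^d$, let $G$ be the zero-mean Green function of the graph Laplacian, so that $-\Delta G=\delta_0-L^{-d}$. Let the charges $\xi_x$ satisfy Assumption 3, with support in $(0,1)$. Let the site energies $w_x$ be i.i.d. and bounded, possibly zero. The occupation numbers $s_x\in\{0,1\}$, subject to $\sum_xs_x=n:=\lfloor L^d\,\mathbb E\xi_0\rfloor$, have law proportional to $e^{-\beta\mathcal H}$, where
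$$\mathcal H(s)=\frac12\sum_{x,z}(s_x-\xi_x)G(x-z)(s_z-\xi_z)+\sum_xw_xs_x .$$

**Theorem 2.6 (Perfect screening in the Coulomb glass).** *Let $\beta>0$ and $f\in C_c^\infty((0,1)^d)$. For integers $\ell\le L$ with $\ell\to\infty$, set*
$$X=\sqrt\beta\,\ell^{1-d/2}\sum_xs_xf(x/\ell),\qquad\sigma^2=\int|\nabla f|^2 .$$

1. *For $d\ge3$, $(\sigma^2-\operatorname{Var}X)_+\to0$ in probability.*
2. *For $d=3$, $X$ satisfies the quenched CLT with variance $\sigma^2$.*
3. *For $d=4$, every sequence $L\to\infty$ has a subsequence along which the quenched CLT holds, provided $\ell\to\infty$ slowly enough.*

The three theorems rest on one inequality, which we state so that it covers both models. Consider a sequence of Gibbs measures $P\propto e^{-\mathcal E}m^{\otimes n}$, with
$$\mathcal E(y)=\gamma\sum_{i<j}\mathsf g(y_i,y_j)+\sum_iv(y_i),$$
and $\mathcal E=+\infty$ if two particles coincide. The kernel $\mathsf g$ is symmetric and $v$ is arbitrary. In this setting, $U^h=\int\mathsf g(\cdot,x)h(x)\,m(dx)$ and $I(h,k)=\int U^hk\,dm$. Everything may vary along the sequence, except a cube $D\subset\mathbb R^d$ and the constants below.

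**Assumption 4.**

(i) $D$ contains at most $N$ particles, and the atoms of $m$ have mass at most $1/N$. We have $\gamma\to0$, $N\gamma\to\infty$, and $m(a)\to|a|$ for every subcube $a$ of $D$.

(ii) For some $p\in(1,2]$ and all $w,w'\in D\cap\operatorname{supp}m$,
$$\int_D|\mathsf g(w,x)|^p\,m(dx)\le C,\qquad\int_D|\mathsf g(w,x)-\mathsf g(w',x)|\,m(dx)\le C|w-w'|.$$

(iii) $h$ is supported in $D$, $|h|\le C$, and $\int h\,dm=0$.

Let $\Delta_i(x)$ be the change in $\mathcal E$ when particle $i$ moves to $x$. Partition $D$ into cubes of side $\eta$.

**Definition 2.7.** A configuration is *$(K,\delta)$-mobile* if there are a set $S$ of at least $N/K$ particles in $D$ and a set $T\subset D$ with the following two properties. First, $\Delta_i(x)\le K$ for all $i\in S$ and $x\in T$. Second, the cubes $a$ that meet $\operatorname{supp}h$ and satisfy $m(T\cap a)<m(a)/K$ have total measure at most $\delta$. We call these cubes *bad*.

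**Proposition 2.8.** *Under Assumption 4, let $X=\sqrt\gamma\sum_iU^h(y_i)$. For all $K\ge1$ and $\delta>0$, and every small enough $\eta$,*
$$\operatorname{Var}X\ge I(h)-C\delta-C\,P\big(y\text{ is not }(K,\delta)\text{-mobile}\big)-o(1).$$
*The constant $C$ depends only on $D$ and the constants of Assumption 4. The term $o(1)$ is uniform in $v$.*

Here is the idea of the proof. The rates of reversible particle jumps between cubes form an electrical network. We solve for the voltage that drives the charge $h$ through this network, and pair it with the net flux out of each cube. This gives a statistic $A$ with $\langle A^2\rangle\approx\operatorname{Cov}(A,X)\approx I(h)$. The conductances cancel from both quantities, so they may be random, inhomogeneous and very small.

## 3 Discussion and perspectives

**Monte Carlo integration.** Under Theorem 2.4, replicates drawn with a fixed background have variance of order $n^{-5/3}$. However, the quadrature reproduces the error $\nu_n(f)-\pi(f)$ of its background up to $o(n^{-1/2})$. Error bars computed from such replicates therefore describe $\langle\mu_n(f)\rangle$, and not $\pi(f)$.

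**What remains open.** The CLT is centered at the quenched mean, concerns bulk test functions, and comes without a rate. For a deterministic background, or for equally weighted atoms smoothed at scale $n^{-1/d}$ with no random weights added, we prove only the lower bound.

**The dimension.** The lower bound uses $d\ge3$ through the condition $\gamma\to0$: one particle creates a negligible potential at macroscopic distance. For the matching upper bound at scale $\ell$, independent charges hide tilts of size $o(\ell)$, while the a priori error is $\ell^{d/2-1}$. These balance at $d=4$.

## 4 Proofs: quenched central limit theorems

### 4.1 From a lower bound to a CLT

**Lemma 4.1.** *For each $n$, let $\omega$ be a random environment, $(\tau_t)_{t\in\mathbb R}$ a measurable flow on environments, and $X$ a bounded statistic such that $P_{\tau_t\omega}\propto e^{tX}P_\omega$. Suppose that $c(\tau_t\omega)=c(\omega)+t\sigma_n^2$, with $\sigma_n^2\to\sigma^2$. Assume that for some $T_n\to\infty$:*

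*(i) the total variation distance between the laws of $\tau_t\omega$ and $\omega$ tends to $0$, uniformly in $|t|\le T_n$;*

*(ii) $(\langle X\rangle_\omega-c(\omega))/T_n\to0$ in probability;*

*(iii) $(\sigma^2-\operatorname{Var}_\omega X)_+\to0$ in probability.*

*Then $X$ satisfies the quenched CLT with variance $\sigma^2$.*

*Proof.* Let $u(\omega)=\operatorname{Var}_\omega X-\sigma_n^2\ge-\sigma_n^2$. The derivative of $t\mapsto\langle X\rangle_{\tau_t\omega}-c(\tau_t\omega)$ is $u(\tau_t\omega)$. By (i) and (ii), $T_n^{-1}\int_0^{T_n}u(\tau_t\omega)\,dt\to0$ in probability. By (i) and (iii), the same average of the bounded function $u_-$ tends to $0$ in mean. Hence
$$J:=\frac1{T_n}\int_0^{T_n}|u(\tau_t\omega)|\,dt\to0\quad\text{in probability}.$$
Fix $r>0$ and let $F(\omega)=1\wedge\int_{-r}^r|u(\tau_t\omega)|\,dt$. By Fubini,
$$\frac1{T_n}\int_r^{T_n-r}F(\tau_t\omega)\,dt\le1\wedge2rJ.$$
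Taking expectations and using (i) gives $\mathbb EF\to0$. Finally, the function $t\mapsto\log\langle e^{t(X-\langle X\rangle)}\rangle_\omega-\sigma_n^2t^2/2$ and its derivative vanish at $0$, and its second derivative is $u(\tau_t\omega)$. It thus tends to $0$ in probability, uniformly on $[-r,r]$. ∎

We check (i) with the following fact, obtained by integrating line by line.

**(T)** Suppose the derivative of a density along a vector $k$ has total variation $\Lambda$. Translating each line parallel to $k$ by $tk$, where $|t|\le t_0$ may depend on the line, changes the density by at most $t_0\Lambda$ in $L^1$.

For the joint density of weights satisfying Assumption 3, independence gives
$$\Lambda=\mathbb E\Big|\sum_xk_x\frac{p_\xi'}{p_\xi}(\xi_x)\Big|\le C\|k\|_{\ell^2}.\tag{4.1}$$

### 4.2 Proof of Theorem 2.2

Set $\theta=\beta_n/n=\beta n^{2/d}$ and $\gamma=\theta/n$. Define
$$\varphi(x)=\gamma\sum_jg(x,y_j)+\theta V_n(x),\qquad\varphi_i=\varphi-\gamma g(\cdot,y_i),\qquad e=\int\varphi\,d\nu_n .$$
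The next lemma is proved in the appendix.

**Lemma 4.2.** *Let $\nu_n$ be a probability density supported in $B(0,R)$, with $M_n\le M$. Then*
$$\Big\langle\int|\varphi-e|\,d\nu_n\Big\rangle+\langle|\varphi_1(y_1)-e|\rangle+\theta\langle\Phi(y_1)\rangle\le C,\tag{4.2}$$
*where $C=C(d,\beta,R,M)$. If $k$ is bounded, $\int k=0$, and $\nu_n\ge\lambda$ on $\operatorname{supp}k$ for some $\lambda\in(0,1]$, then*
$$\langle|(\mu_n-\nu_n)(U^k)|\rangle\le C\|k\|_\infty/(\lambda\theta).\tag{4.3}$$

We prove slightly more than the theorem. Let the deterministic functions $h_n$ be uniformly bounded, of zero integral, and supported in a fixed compact set $O'\subset O$. We claim that
$$\big(I(h_n)-\beta_n\operatorname{Var}\mu_n(U^{h_n})\big)_+\to0\quad\text{in probability}.\tag{4.4}$$

Take a cube $D\supset B(0,R+1)$, Lebesgue measure for $m$, $\mathsf g=g$, $N=n$ and $p=\frac{d-1}{d-2}$. Assumption 4 holds because $|x|^{1-d}$ is locally integrable.

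Fix $M$ and $\delta$. By weak convergence, there is $c_0>0$, independent of small $\eta$, such that with probability tending to one, $\nu_n(a)\ge c_0|a|$ for all cubes $a$ meeting $O'$. Consider such an environment that also satisfies the hypotheses of Lemma 4.2. For $K\ge2$, let
$$S=\{i:y_i\in D,\ \varphi_i(y_i)\ge e-K/2\},\qquad T=\{x\in D:\varphi(x)\le e+K/2\}.$$
Since $\varphi_i\le\varphi$, we have $\Delta_i(x)=\varphi_i(x)-\varphi_i(y_i)\le K$ on $S\times T$. By (4.2),
$$P(|S|<n/2)\le C/K+C/\theta,\qquad\langle\nu_n(T^c)\rangle\le C/K.$$
Let $\mathcal B$ be the union of the bad cubes. Since $\|\nu_n\|_2^2\le M$, Cauchy–Schwarz gives
$$c_0|\mathcal B|\le\nu_n(T^c)+\nu_n(\mathcal B\cap T)\le\nu_n(T^c)+(M|D|/K)^{1/2}.$$
So we can choose $K$, independently of $\eta$, such that the configuration is $(K,\delta)$-mobile with Gibbs probability at least $1-\delta-o(1)$. Proposition 2.8 then bounds the left side of (4.4) by $C\delta+o(1)$. Letting $\delta\to0$ and then $M\to\infty$ proves the claim. ∎

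### 4.3 Proof of Theorem 2.4(a)

Replacing $\nu_n$ by $\nu_n+tk/\sqrt{\beta_n}$ has two effects:
$$P\text{ is tilted by }e^{t\sqrt{\beta_n}\mu_n(U^k)},\qquad\sqrt{\beta_n}\,\nu_n(U^k)\text{ increases by }tI(k).\tag{4.5}$$

The histogram $\nu_n^\xi$ is uniformly bounded, and converges weakly to $\pi$ in probability by Chebyshev's inequality. Thus $(\nu_n,W_n)$ satisfies Assumption 2. Also, $\nu_n\ge c_0\lambda_n$ near $\operatorname{supp}f$ for some $c_0>0$.

Let $h_n$ be the cellwise average of $h$, so that $\|h-h_n\|_\infty\le Cn^{-1/3}$. Put $k_\square=\pi(\square)^{-1}\int_\square h$ on the cells meeting $\operatorname{supp}h$, and $k_\square=0$ elsewhere. Then $\|k\|_{\ell^2}\le C\sqrt n$. Define
$$\tau_t\xi=\xi+\frac{tZ}{\lambda_n\sqrt{\beta_n}}\,k .$$
Since $\int h=0$, this flow preserves $Z$, and it adds $th_n/\sqrt{\beta_n}$ to $\nu_n$.

We apply Lemma 4.1 with $X=\sqrt{\beta_n}\mu_n(U^{h_n})$, $c=\sqrt{\beta_n}\nu_n(U^{h_n})$ and $T_n=n^{1/4}$. Recall that $\sqrt{\beta_n}=\sqrt\beta\,n^{5/6}$.

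- By (T) and (4.1), the distance in (i) is at most $CT_nn^{-1/3}/\lambda_n$, which tends to $0$.
- By (4.3), $\langle X\rangle-c=O_{\mathbb P}(n^{1/6}/\lambda_n)=o_{\mathbb P}(T_n)$, which is (ii).
- Condition (iii) follows from (4.4) and $I(h_n)\to\sigma_f^2$.

Hence $X$ satisfies the quenched CLT.

It remains to control $Y=\sqrt{\beta_n}(\mu_n-\nu_n)(U^{h-h_n})$. For bounded $t$, Lemma 4.2 still applies to the background $\nu_n+t(h-h_n)/\sqrt{\beta_n}$. By (4.5) and (4.3), uniformly in such $t$,
$$\Big|\frac d{dt}\log\langle e^{tY}\rangle\Big|\le|t|\,I(h-h_n)+O_{\mathbb P}(n^{-1/6}/\lambda_n)\to0 .$$
Therefore $\langle(e^{t(Y-\langle Y\rangle)}-1)^2\rangle\to0$ in probability for each $t$. By Cauchy–Schwarz, $X+Y$ satisfies the quenched CLT. It differs from $\sqrt{\beta_n}\mu_n(f)$ by a function of the environment alone.

Finally, (4.3) gives $\langle|\mu_n(f)-\nu_n(f)|\rangle=O_{\mathbb P}(n^{-2/3}/\lambda_n)$, which proves the last assertion. ∎

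### 4.4 Proof of Theorem 2.4(b)

*Reduction to finitely many modes.* View the cube $D$ carrying the $x_j$ as a torus. Fix $J=n^{\zeta'}$ with $\zeta<\zeta'<1/6$. Let $\mathcal T$ be the space of real zero-mean trigonometric polynomials of degree at most $J$. Its dimension $q$ satisfies $q\le CJ^3=o(\sqrt n)$.

Let $a\in1+\mathcal T$ be the density, relative to the uniform law, of the Fourier truncation of $\frac1n\sum_j\delta_{x_j}$. Then $\mathbb E\|a-1\|_\infty\le Cq/\sqrt n\to0$. Set $\tilde\nu_n=\rho_\varepsilon*(\pi'a)/Z$, where $Z$ is $\int\pi'a$ clipped to $[1/2,2]$.

The function $\pi'\rho_\varepsilon(x-\cdot)$ has $C^r$ norm $O(\varepsilon^{-3-r})$ for every $r$, and $J\varepsilon$ is a positive power of $n$. So when $\|a-1\|_\infty\le1/2$, the norm $\|\nu_n-\tilde\nu_n\|_\infty$ is smaller than any power of $n$. The ratio of the two Gibbs densities is equally close to $1$, and we may work with $\tilde\nu_n$. It converges to $\pi'$ uniformly in probability, so Theorem 2.2 applies, and so does (4.3) with $\lambda$ constant. This already gives the last assertion of the theorem.

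*The flow.* There is $r_n\in\mathcal T$, bounded in $L^2$, such that $\int\pi'r_n=0$ and $h_n:=\rho_\varepsilon*(\pi'r_n)$ satisfies $\|h_n-h\|_\infty=O(n^{-2})$. To construct it, let
$$\tilde h=\sum_{j<j_0}(\delta_0-\rho_\varepsilon)^{*j}*h,\qquad\text{so that}\qquad\rho_\varepsilon*\tilde h=h+O(\varepsilon^{j_0}),$$
with $j_0\ge2/\zeta$. Add to $\tilde h/\pi'$ a multiple of a fixed bump supported in $D\setminus S_\pi$, so that its mean is zero. The result is bounded in every $C^r$, so projecting it on $\mathcal T$ makes an error smaller than any power of $n$. Subtracting an equally small multiple of the projection of $\pi'$ restores $\int\pi'r_n=0$.

The flow $\tau_ta=a+tZr_n/\sqrt{\beta_n}$ preserves $Z$ and adds $th_n/\sqrt{\beta_n}$ to $\tilde\nu_n$. Choose $n^{1/6}\ll T_n\ll n^{1/3}/J$, and define $X$ and $c$ as in Section 4.3. Since $\sqrt{\beta_n}\|U^{h_n}-f\|_\infty\to0$, conditions (ii) and (iii) of Lemma 4.1 hold, and it suffices to check (i).

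*Shift invariance.* Let $e_1,\dots,e_q$ be the sines and cosines spanning $\mathcal T$, scaled so that their gradients are orthonormal for the uniform law. Then $\sum_l|\nabla e_l|^2=q$ and $\sum_l|\nabla^2e_l|^2\le CJ^2q$. Put
$$\Sigma_l=\sum_je_l(x_j),\qquad\Gamma_{ll'}=\frac1n\sum_j\nabla e_l(x_j)\cdot\nabla e_{l'}(x_j).$$
The vector $\Sigma$ determines $a$. Adding $r_n$ to $a$ adds $nk$ to $\Sigma$, for a vector $k$ with $|k|\le C$. Moreover, $\mathbb E\|\Gamma-\mathrm{Id}\|_{HS}^2\le q^2/n\to0$.

Let $\chi\in[0,1]$ be a smooth function of $\|\Gamma-\mathrm{Id}\|_{HS}^2$, equal to $1$ below $1/8$ and to $0$ above $1/4$. Set $z=\chi\Gamma^{-1}k$, and define a vector field $\mathbf u$ on $D^n$ by $\mathbf u_j=\sum_lz_l\nabla e_l(x_j)$. Then $\mathbf u\cdot\nabla\Sigma=n\chi k$.

On the support of $\chi$ we have $1/2\le\Gamma\le3/2$. The derivative of $\mathbf u$ at fixed $z$ thus has squared Hilbert–Schmidt norm at most $CnJ^2$, since differentiation has norm $O(J)$ on $\mathcal T$. Each of the $3n$ partial derivatives of $z$ has norm $O(Jq/n)$, so together they contribute at most $CJ^2q^2$. Integrating by parts twice,
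$$\mathbb E(\operatorname{div}\mathbf u)^2\le\mathbb E\|\nabla\mathbf u\|_{HS}^2\le CnJ^2 .$$
For smooth $F$ we have $\mathbb E[\chi\,\partial_{nk}F(\Sigma)]=-\mathbb E[F(\Sigma)\operatorname{div}\mathbf u]$. So the law of $\Sigma$ weighted by $\chi$ has a derivative along $nk$ of total variation at most $CJ\sqrt n$. This weighted law has a density, as $\Sigma$ is a submersion where $\chi>0$, and it is within $o(1)$ of the law of $\Sigma$. By (T), the distance in (i) is at most $CT_nJn^{-1/3}+o(1)$, which tends to $0$. ∎

### 4.5 Proof of Theorem 2.6

We use the standard bounds $|G(x)|\le C(1+|x|)^{2-d}$ and $|\nabla G(x)|\le C(1+|x|)^{1-d}$, uniform in $L$, where $|x|$ is the torus distance.

*The potential is bounded in $L^1$.* Let $\phi=G*(s-\xi)$. Let $\xi'$ be $\xi$ shifted by a constant so that $\sum_x\xi'_x=n$. Then $-\Delta\phi=s-\xi'$ and $\sum_x\phi_x=0$. For some $c_0>0$, the translation-invariant event $\Omega$ that all $\xi'_x$ lie in $[c_0,1-c_0]$ has probability tending to one.

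Below, $u$ runs over occupied sites and $x$ over vacant ones. A jump from $u$ to $x$ changes $\mathcal H$ by $\phi_x-\phi_u+O(1)$. Reversing the jump gives
$$\Big\langle\sum_{u,x}e^{-\beta(\mathcal H(s^{u\to x})-\mathcal H(s))}\Big\rangle=n(L^d-n),$$
and hence $\langle\sum_{u,x}(\phi_u-\phi_x)_+\rangle\le CL^{2d}$.

The sums $\sum_u(1-\xi'_u)$ and $\sum_x\xi'_x$ have a common value $Z$, which is positive on $\Omega$. Therefore
$$\sum_{u,x}(1-\xi'_u)\,\xi'_x\,(\phi_u-\phi_x)=Z\sum_z(s_z-\xi'_z)\phi_z=Z\sum_z|\nabla\phi_z|^2\ge0 .$$
On $\Omega$, the positive parts thus control the negative parts, and $\langle\sum_{u,x}|\phi_u-\phi_x|\rangle\le CL^{2d}$. Occupied and vacant sites both have positive density, so the triangle inequality extends this bound to all pairs of sites. Since $\phi$ has zero sum, translation invariance gives
$$\mathbb E\big[\mathbf 1_\Omega\langle|\phi_z|\rangle\big]\le C\quad\text{for every site }z.\tag{4.6}$$

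*Lower bound.* Rescale the torus by $1/\ell$, and take
$$D=[0,1)^d,\qquad N=\ell^d,\qquad\gamma=\beta\ell^{2-d},\qquad\mathsf g=\ell^{d-2}G,$$
with $m$ equal to $\ell^{-d}$ times counting measure. Let $f_\ell=f(\cdot/\ell)$ and $h=-\ell^2\Delta f_\ell$. Assumption 4 holds, $U^h-f_\ell$ is constant, and $I(h)\to\sigma^2$.

The sum of $s-\xi'$ over a cube of the partition is a boundary flux of $\nabla\phi$. By (4.6), it is $O(\ell^{d-1})$ in mean on $\Omega$. By the law of large numbers, the proportion of occupied sites in each cube thus tends to $\mathbb E\xi_0\in(0,1)$, in probability under the joint law.

Let $S$ and $T$ be the occupied and the vacant sites of $D$ where $|\phi|\le K'$. Jumps from $S$ to $T$ cost at most $\beta(2K'+C)$. By (4.6), on $\Omega$ the mean proportion of sites with $|\phi|>K'$ is at most $C/K'$. For large $K$, a cube with nearly the typical occupation can be bad only if a fixed fraction of its sites have $|\phi|>K'$.

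Choosing $K'$ and then $K$ large, independently of $\eta$, makes the configuration $(K,\delta)$-mobile with joint probability at least $1-\delta-o(1)$. Averaging Proposition 2.8 over the environment proves item 1.

*The CLT.* Let $k=-\beta^{-1}\sqrt\gamma\,\Delta f_\ell$ and $\tau_t\xi=\xi+tk$. This flow tilts the Gibbs measure by $e^{tX}$, and increases $c=\sqrt\gamma\sum_z\xi'_zf_\ell(z)$ by $tI(h)$. Since $\|k\|_{\ell^2}\le C/\ell$, condition (i) of Lemma 4.1 holds whenever $T_n=o(\ell)$. Also,
$$\langle X\rangle-c=\sqrt\beta\,\ell^{d/2-1}\cdot\ell^{-d}\sum_z\langle\phi_z\rangle h_z.\tag{4.7}$$
For $d=3$ this is $O_{\mathbb P}(\ell^{1/2})$ by (4.6), and $T_n=\ell^{3/4}$ proves item 2.

For $d=4$, use (4.6) to extract a subsequence along which $(\langle\phi_z\rangle)_z$ converges in finite-dimensional distributions to a stationary integrable field on $\mathbb Z^4$. By the $L^1$ ergodic theorem, the averages of this field over $\ell a$ have the same limit for all subcubes $a$ of $D$. Since $\int\Delta f=0$, its average against $h$ tends to $0$. By a diagonal argument, (4.7) is $o_{\mathbb P}(\ell)$ if $\ell\to\infty$ slowly enough. Some diverging $T_n=o(\ell)$ then satisfies (ii), which proves item 3. ∎

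## 5 Proofs: the lower bound on the variance

We now prove Proposition 2.8. Fix the mesh $\eta$ and a parameter $\alpha\in(0,1]$. Constants $C$ and $O(\cdot)$ do not depend on $\alpha$ or $\eta$, while $C_*$ and $o(\cdot)$ may. Nothing depends on $v$.

A *step function* is a function on $D$ that is constant on each cube, and $\Pi$ denotes averaging over cubes with respect to $m$. By Assumption 4(ii), for bounded $k$ supported in $D$,
$$|U^k-\Pi U^k|\le C\eta\|k\|_\infty\quad\text{on }D.\tag{5.1}$$

### 5.1 Jump rates

Let $b(t)=1/(1+e^t)$, so that $b(-t)=1-b(t)$, $b'=-b(1-b)$ and $b(+\infty)=0$. For a configuration $y$, define a measure on $D\times D$ of mass at most $m(D)$ by
$$q_y(du,dx)=\frac1N\sum_{i:\,y_i\in D}\delta_{y_i}(du)\,b(\Delta_i(x))\,m(dx).$$
Let $Q$ be the finite measure on triples $(y,i,x)$ obtained by drawing $y$ from $P$ and then the jump from $q_y$. We write $u=y_i$, and $y'$ for the configuration after the jump. For a function $F$ of the configuration, $F'$ means $F(y')$.

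The density of $Q$ is proportional to $(e^{\mathcal E(y)}+e^{\mathcal E(y')})^{-1}$. So $Q$ is invariant under the *reversal* $(y,i,x)\mapsto(y',i,u)$. In particular, both $y$ and $y'$ have marginal at most $m(D)P$.

We need the effect of this jump on the rate of a second one. Extend $Q$ to a measure $\hat Q$ by choosing $j\ne i$ with $y_j\in D$, each with weight $1/N$, and $z\in D$ according to $m$. Write $w=y_j$. For $z\notin\{u,x\}$,
$$\Delta_j'(z)=\Delta_j(z)+\gamma\,\Xi,\qquad\Xi=\psi(z)-\psi(w),\qquad\psi=\mathsf g(\cdot,x)-\mathsf g(\cdot,u).\tag{5.2}$$

Let $\Psi\ge0$. Since $b\le1$, the $\hat Q$-integrals of $\Psi(w,x)$ and $\Psi(z,x)$ are at most
$$m(D)\sup_w\int_D\Psi(w,x)\,m(dx).$$
The reversal exchanges $u$ and $x$ and fixes $w$ and $z$, so the same bound holds for $\Psi(w,u)$ and $\Psi(z,u)$. Assumption 4(ii) then gives
$$\|\Xi\|_{L^p(\hat Q)}\le C,\qquad\big\|\Xi-\big(\Pi\psi(z)-\Pi\psi(w)\big)\big\|_{L^1(\hat Q)}\le C\eta,\qquad|\Pi\psi|\le C_*.\tag{5.3}$$

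For cubes $a,c$, define
$$r_{ac}=\frac1N\sum_{y_j\in a}\int_cb(\Delta_j)\,dm,\qquad\tilde r_{ac}=\frac1N\sum_{y_j\in a}\int_c\big(b(1-b)\big)(\Delta_j)\,dm .$$

**Lemma 5.1.** *The differences $r'_{ac}-r_{ac}$ and $\tilde r'_{ac}-\tilde r_{ac}$ have $L^p(Q)$ norm at most $C\gamma$. Moreover,*
$$r_{ac}-r_{ca}\to0,\qquad r_{ac}-\tilde r_{ac}-\tilde r_{ca}\to0\tag{5.4}$$
*in $L^s(P)$ for every finite $s$.*

*Proof.* The terms with $j=i$ or $z\in\{u,x\}$ contribute $O(1/N)=o(\gamma)$. For the others, use (5.2), (5.3), Jensen's inequality, and the Lipschitz continuity of $b$ and $b(1-b)$. This proves the first assertion.

For bounded $F$, the reversal, which changes the sign of $\Delta_i(x)$, gives
$$\langle F\,(r_{ac}-r_{ca})\rangle=\int_{u\in a,\,x\in c}(F-F')\,dQ,$$
$$\langle F\,(r_{ac}-\tilde r_{ac}-\tilde r_{ca})\rangle=\int_{u\in a,\,x\in c}b(\Delta_i(x))\,(F-F')\,dQ .$$
In each identity, take for $F$ the factor that multiplies it on the left. Then $\langle F^2\rangle\le C\gamma$ by the first assertion. As $F$ is bounded, (5.4) follows. ∎

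### 5.2 An approximate score

Write $\partial\chi=\chi(u)-\chi(x)$, and
$$\mathcal D(\chi_1,\chi_2)=\frac12\int\partial\chi_1\,\partial\chi_2\,dq_y .$$
Let $\kappa$ be the unique step function, depending on $y$, such that for every step function $\chi$,
$$\mathcal D(\chi,\kappa)=\int_D\chi H\,dm,\qquad\text{where }H:=\Pi h-\alpha\kappa.\tag{5.5}$$
In coordinates, this reads
$$\frac12\sum_c(r_{ac}+r_{ca})(\kappa_a-\kappa_c)+\alpha\,m(a)\kappa_a=\int_ah\,dm.$$
The maximum principle gives $|\alpha\kappa|\le\|h\|_\infty$. The matrix of this system is symmetric and at least $\alpha\min_am(a)$, so $\kappa$ is a $C_*$-Lipschitz function of $r$. By Lemma 5.1, and since $\kappa$ is bounded and $1<p\le2$,
$$\|\kappa_a-\kappa_a'\|_{L^p(Q)}\le C_*\gamma,\qquad\|\kappa_a-\kappa'_a\|_{L^2(Q)}^2\le C_*\gamma^p=o(\gamma).\tag{5.6}$$
By (5.1) and (5.5), for bounded $k$ supported in $D$,
$$\mathcal D(U^k,\kappa)=I(k,H)+O(\eta\|k\|_\infty/\alpha).\tag{5.7}$$

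Let $\vartheta_a=\sum_c(r_{ac}-r_{ca})$ be the net flux out of $a$, and set
$$B=\int\partial\kappa\,dq_y=\sum_a\kappa_a\vartheta_a,\qquad A=B/\sqrt\gamma .$$
By reversal, $\langle FB\rangle=\int F\,\partial\kappa\,dQ=-\int F'\,\partial\kappa'\,dQ$. Adding the two expressions,
$$2\langle FB\rangle=\int(F-F')\,\partial\kappa\,dQ+\int F'\,\partial(\kappa-\kappa')\,dQ.\tag{5.8}$$

**Lemma 5.2.** *We have*
$$\operatorname{Cov}(X,A)=\langle I(h,H)\rangle+O(\eta/\alpha)+o(1)\sqrt{\operatorname{Var}X},$$
$$\langle A^2\rangle=\langle I(H)\rangle+O(\eta/\alpha^2)+o(1).$$

*Proof.* Take $F=X-\langle X\rangle$ in (5.8). Then $F-F'=\sqrt\gamma\,\partial U^h$, so the first integral equals $2\sqrt\gamma\,\langle\mathcal D(U^h,\kappa)\rangle$. The second is $o(\sqrt\gamma)\sqrt{\operatorname{Var}X}$ by Cauchy–Schwarz and (5.6). The first claim follows from (5.7).

Now take $F=B$. By (5.4), $\vartheta'_a$ and $B'$ tend to $0$ in every $L^s(Q)$ with $s$ finite. By Hölder's inequality and (5.6), the second integral in (5.8) is $o(\gamma)$. For the same reason, the last sum in
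$$B-B'=\sum_a\kappa_a(\vartheta_a-\vartheta_a')+\sum_a(\kappa_a-\kappa_a')\vartheta'_a$$
is $o(\gamma)$ in $L^1(Q)$. By (5.2), the first sum equals
$$\frac1N\sum_{j\ne i,\ y_j\in D}\int_D\big(\kappa(w)-\kappa(z)\big)\Big(b(\Delta_j(z))-b(\Delta_j(z)+\gamma\Xi)\Big)\,m(dz)+O\Big(\frac1{\alpha N}\Big).$$
Use the Taylor bound
$$|b(t)-b(t+t')-t'\,b(t)(1-b(t))|\le|t'|^p,$$
and then (5.3) to replace $\psi$ by $\Pi\psi$. Up to an error $O(\gamma\eta/\alpha)+o(\gamma)$ in $L^1(Q)$, we obtain
$$B-B'=-\gamma\sum_{a,c}\tilde r_{ac}\,(\kappa_a-\kappa_c)\big((\Pi\psi)_a-(\Pi\psi)_c\big).$$
The product of the two differences is symmetric in $a,c$ and bounded by $C_*$. By (5.4), we may therefore replace $\tilde r_{ac}$ by $r_{ac}/2$ at a further cost $o(\gamma)$. By (5.5), the right side becomes
$$-\gamma\,\mathcal D(\Pi\psi,\kappa)=-\gamma\int_D\psi H\,dm=\gamma\,\partial U^H .$$
Insert this in (5.8) and use $|\partial\kappa|\le C/\alpha$. This gives
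$$\langle A^2\rangle=\langle\mathcal D(U^H,\kappa)\rangle+O(\eta/\alpha^2)+o(1),$$
and (5.7) concludes the proof. ∎

### 5.3 Proof of Proposition 2.8

We may assume $\operatorname{Var}X\le I(h)\le C$, since otherwise there is nothing to prove. From $\operatorname{Var}X\ge2\operatorname{Cov}(X,A)-\langle A^2\rangle$ and Lemma 5.2,
$$\operatorname{Var}X\ge I(h)-\langle I(h-H)\rangle-C\eta/\alpha^2-o(1).$$
We have $h-H=(h-\Pi h)+\alpha\kappa$. By (5.1), the terms of $I(h-H)$ involving $h-\Pi h$ are $O(\eta)$. By Schur's test, $|I(\alpha\kappa)|\le C\|\alpha\kappa\|_2^2$, where norms are taken in $L^2(D,m)$. Hence
$$\operatorname{Var}X\ge I(h)-C\big\langle\|\alpha\kappa\|_2^2\big\rangle-C\eta/\alpha^2-o(1).\tag{5.9}$$

We always have $\|\alpha\kappa\|_2^2\le C$. Suppose now that $y$ is $(K,\delta)$-mobile. Let $\omega_c$ be the proportion of the particles of $S$ that lie in the cube $c$, and let $\bar\kappa=\sum_c\omega_c\kappa_c$. Call a cube $a$ *good* if $m(T\cap a)\ge m(a)/K$. For such a cube,
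$$r_{ca}\ge\omega_c\,m(a)\,b(K)/K^2\quad\text{for all }c.$$
By Jensen's inequality,
$$\sum_{a\text{ good}}m(a)(\kappa_a-\bar\kappa)^2\le\frac{2K^2}{b(K)}\,\mathcal D(\kappa,\kappa).$$
Take $\chi=\kappa$ in (5.5), use $\int h\,dm=0$, and separate the good cubes from the bad ones:
$$\mathcal D(\kappa,\kappa)+\alpha\|\kappa\|_2^2=\int(\kappa-\bar\kappa)\,h\,dm\le C_K\,\mathcal D(\kappa,\kappa)^{1/2}+C\delta/\alpha .$$
Here $C_K$ does not depend on $\alpha$ or $\eta$. It follows that $\|\alpha\kappa\|_2^2\le\alpha C_K^2/4+C\delta$ for every mobile configuration.

Choose $\alpha$ with $\alpha C_K^2\le\delta$, and then any $\eta\le\delta\alpha^2$. The proposition follows from (5.9). ∎

## Appendix A. Proof of Lemma 4.2

Write $\nu=\nu_n$.

**Step 1: a lower bound on the energy.** We show, by the classical argument of Onsager, that
$$\mathcal F:=\frac1{n^2}\sum_{i\ne j}g(y_i,y_j)-2I(\mu_n,\nu)+I(\nu)\ge-Cn^{-2/d}.\tag{A.1}$$
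Dilate space by $n^{1/d}$, so that cells become unit cubes. Let $\hat y_i=n^{1/d}y_i$ and $\hat\nu=\nu(n^{-1/d}\,\cdot)$. The claim becomes
$$\sum_{i\ne j}g(\hat y_i,\hat y_j)-2\sum_iU^{\hat\nu}(\hat y_i)+I(\hat\nu)\ge-Cn.$$
In the representation
$$|x|^{2-d}=\frac1{\Gamma(d/2-1)}\int_0^\infty t^{d/2-2}e^{-t|x|^2}\,dt,$$
let $g_1$ and $g_2$ be the contributions of $t<1$ and $t>1$. The kernel $g_1$ is bounded and positive definite, so it contributes at least $-ng_1(0)$.

The kernel $g_2$ is positive, radially decreasing and integrable. Let $N_\square$ be the number of particles in $\square$. Pairs within a cell give
$$\sum_{i\ne j}g_2(\hat y_i-\hat y_j)\ge c_0\Big(\sum_\square N_\square^2-n\Big)$$
for some $c_0>0$. By Young's inequality on the lattice of cells, $\sum_\square\sup_\square(g_2*\hat\nu)^2\le CMn$. Hence $g_2$ contributes at least
$$c_0\sum_\square N_\square^2-c_0n-C\Big(Mn\sum_\square N_\square^2\Big)^{1/2}\ge-Cn .$$
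This proves (A.1).

**Step 2: resampling one particle.** Given $y_2,\dots,y_n$, the density of $y_1$ is $e^{-u}$, where $u=\varphi_1-e_1$ and $e_1$ depends only on $y_2,\dots,y_n$. All expectations below are finite for fixed $n$.

Since $\int u_-^2\le2\int e^{-u}=2$ and $\|\nu\|_2^2\le M$,
$$\int u_-\,d\nu\le\sqrt{2M}.\tag{A.2}$$
For $t\ge0$ we have $u_+e^{-u}\le te^{-u}+e^{-t}$. Taking $t=\theta\Phi/2$ and integrating,
$$\langle u_+(y_1)\rangle\le\frac\theta2\langle\Phi(y_1)\rangle+C.\tag{A.3}$$
By exchangeability, the positivity of $g$, and (A.1),
$$\Big\langle u(y_1)-\int u\,d\nu\Big\rangle\ge\theta\langle\mathcal F\rangle+\theta\langle\Phi(y_1)\rangle-2\beta M\ge\theta\langle\Phi(y_1)\rangle-C.\tag{A.4}$$
Combining (A.2)–(A.4) gives
$$\langle u_-(y_1)\rangle+\Big\langle\int u_+\,d\nu\Big\rangle+\frac\theta2\langle\Phi(y_1)\rangle\le C .$$
Using (A.2) and (A.3) again, both $\langle|u(y_1)|\rangle$ and $\langle\int|u|\,d\nu\rangle$ are at most $C$.

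**Step 3: conclusion.** We have $\|\nu\|_\infty\le\sqrt{Mn}$, so $\gamma U^\nu\le C\gamma\|\nu\|_\infty^{1-2/d}\le C$. Since $\varphi=\varphi_1+\gamma g(\cdot,y_1)$, it follows that $\langle\int|\varphi-e_1|\,d\nu\rangle\le C$, and in particular $\langle|e-e_1|\rangle\le C$. This proves (4.2).

Finally, $\varphi=\theta U^{\mu_n-\nu}+\beta W_n$ on $\operatorname{supp}k$. As $\int k=0$,
$$\theta\,(\mu_n-\nu)(U^k)=\int k\,(\varphi-e-\beta W_n).$$
Since $|k|\le\|k\|_\infty\,\nu/\lambda$, the bound (4.3) follows from (4.2). ∎
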